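# How Far Can Quantum Search Replace Preprocessing in Training Over-parameterized Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Yang and Zhang train a shifted ReLU network of width $m$ on $n$ points in $\mathbb R^d$ by touching only the roughly $m^{4/5}$ neurons that fire on each point. Their classical algorithms find these neurons through preprocessing. Their quantum algorithm needs no preprocessing and costs $\widetilde O(m^{9/10}nd)$ per iteration.

We determine how many quantum queries to the Gaussian initial weights gradient descent needs. For $n\le d$, in the over-parameterized regime and up to a factor $m^{o(1)}$, the answer is
$$m^{9/10}\,n^{3/4}\,d^{1/2}+m^{4/5}\,n\,d .$$

- For every data set, this many queries suffice for all iterations together.
- For almost every data set of normalized sign vectors, this many are necessary for the first forward pass, even if preprocessing the data is free. The first term is also the complexity of fitting the labels by any method that keeps half of the neurons unchanged.

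Both bounds rest on a result about a single neuron. Deciding, with a margin, whether it fires on one of $n$ known points takes about $n^{1/4}\sqrt d$ queries, rather than the $\sqrt{nd}$ of Grover search combined with amplitude estimation. The exponent $1/4$ is optimal even for Gaussian weights.

## 1 Introduction

A forward pass through a two-layer network involves $mn$ inner products in dimension $d$. Song, Yang and Zhang [SYZ21] shift the ReLU by $b=\sqrt{0.4\log m}$, so that only $O(m^{4/5})$ neurons fire on each input, and prove that gradient descent still converges. The main cost is then that of locating the firing neurons.

They give two ways to pay this cost. A half-space reporting structure built on the data leads to $\widetilde O(m^{4/5}nd)$ time per iteration, after one pass over all the weights. Grover search avoids both the structure and the pass, and takes $\widetilde O(m^{9/10}nd)$ time per iteration [SYZ21, Corollary G.1]. The quantum algorithm can therefore run an iteration with fewer accesses to the network than the network has weights. We ask how far this goes:

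> *How many times must a quantum algorithm look at a randomly initialized network in order to train it?*

We count queries to single entries of the initial weight matrix. For the threshold above, our contributions are the following.

- **An algorithm** (Theorem 6.1). All neurons that will ever move can be found with $\widetilde O(m^{9/10}n^{3/4}d^{1/2})$ queries. Reading them takes $O(m^{4/5}nd)$ more, and gradient descent needs no further query.
- **A matching lower bound** (Theorem 6.2). For $n\le d$ both terms are necessary, up to $m^{o(1)}$. The bound holds on average over the standard Gaussian initialization. Classical algorithms need $\Omega(md/\log m)$ queries, so they cannot avoid the initial pass.

**Sublinear training via sparse activation.** Alman, Liang, Song, Zhang and Zhuo [ALS+23] obtain $\widetilde O(m^{4/5}n^2d)$ time per iteration after $O(mnd)$ preprocessing. They also prove a lower bound for dynamically detecting firing neurons, which is classical, worst-case and conditional on SETH. Yang et al. [YJZ+24] sharpen the convergence analysis. We know of no earlier improvement of the quantum bound in [SYZ21], and of no quantum lower bound for this problem.

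**Quantum inner product search.** Amplitude estimation has been used for inner products in nearest-neighbor search [WKS15] and in neural networks [AHKZ20]. Combined with Grover search, it tests one neuron against all the data with $\widetilde O(\sqrt{nd})$ queries. Reading the neuron takes $d$ queries. Known tools thus give $\widetilde O(m^{9/10}\min\{n\sqrt d,\sqrt n\,d\})$ for the search term. For $n\le d$ we save a further factor $n^{1/4}$.

**Composition with shared inputs.** The closest result in form is due to Childs, Kimmel and Kothari [CKK12]: a DNF with $n$ terms on $d$ variables can be evaluated with $O(n^{1/4}\sqrt d)$ queries. Bun, Kothari and Thaler [BKT19] extend this to other top gates, and conjecture that $d^{3/4}$ is optimal for DNFs of linear size. These algorithms eliminate an AND gate by finding one input that fixes it, which cannot be done for a dense half-space. We prove both the upper bound and its optimality for half-spaces with a margin. This does not settle the DNF conjecture.

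## 2 Challenges and Techniques

**Challenge 1: How can one neuron be tested with fewer than $\sqrt n$ estimates?** One inner product costs about $\sqrt d$ queries, and Grover search is optimal if the $n$ estimates are treated as black boxes.

**Solution 1.** We use linearity. A randomly signed sum of $\sqrt n$ random data points has norm about $n^{1/4}$, so its inner product with the neuron costs $n^{1/4}\sqrt d$. The sum includes the firing point with probability about $n^{-1/2}$, and amplifying this event also costs $n^{1/4}\sqrt d$. We write a dual adversary solution in which the two costs add. It has the two stages of a learning graph [Bel12], with a random Fourier feature [RR07] in place of the list of loaded variables.

**Challenge 2: How can this be shown optimal?** The $n$ inner products share the same $d$ weights, so block composition theorems do not apply. We also cannot choose the weights, which are Gaussian.

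**Solution 2.** We perturb the neuron along every data direction independently, at rate $t$, by a signed measure whose low moments vanish. Complex Gaussian shifts show that the acceptance probability of a $q$-query algorithm is then nearly a polynomial in $t$ of degree about $q^2/d$. Detecting a firing neuron makes its derivative about $n$, which forces degree about $\sqrt n$. The last step is the polynomial method [NS94, BBC+01]. The moment matching is in the spirit of the dual witnesses for $k$-distinctness in [BKT18].

**Challenge 3: How do we pass from one neuron to $m$?** An algorithm spends very little on a typical neuron and much more on a firing one.

**Solution 3.** We plant one firing neuron, which barely changes the initialization. From the training algorithm we extract a one-neuron test whose degree is the geometric mean of these two costs. We measure cost by the Las Vegas query weight of [BY23], and adapt the state conversion argument of [LMR+11]. See [BE26] for general direct sum theorems in the distributional setting.

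## 3 Preliminaries

**Notations.** Fix constants $\theta\in(0,1)$ and $c_0\ge1$. Asymptotic notation refers to $m\to\infty$, and $\widetilde O$ hides powers of $\log m$. Put
$$b=\sqrt{2\theta\log m},\qquad k=m^{1-\theta},\qquad p=\Pr[\mathcal N(0,1)\ge b]=\Theta(m^{-\theta}/b).$$
The threshold of [SYZ21] corresponds to $\theta=1/5$. We assume throughout that
$$1\le n\le m^{\theta},\qquad \log^4m\le d\le m^{c_0}.$$
Thus $np=o(1)$. For $\theta=1/5$, the condition on $n$ is weaker than the over-parameterization required in [SYZ21]. We write $n_*=\min\{n,d\}$ and $K=C\sqrt{\log m}$, where $C$ is a large constant depending on $c_0$.

### 3.1 Problem Formulation

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, forming the rows of a matrix $X$, with real labels $y_s$. The network is
$$f(W,x,a)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{\langle w_r,x\rangle-b,0\}.$$
Initially the $w_r\sim\mathcal N(0,I_d)$ and the uniform signs $a_r$ are independent. Gradient descent on the squared loss updates $W$ only.

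Neuron $r$ *fires* on $x_s$ if $\langle w_r,x_s\rangle\ge b$. It is *live* if it fires on some data point at initialization.

**Definition 3.1 (Queries).** A query is the map $|r,j,z\rangle\mapsto|r,j,z\oplus\mathrm{enc}(w_{r,j})\rangle$, possibly controlled. Here $\mathrm{enc}$ is any measurable encoding of real numbers by bit strings of a fixed finite length, chosen by the algorithm. The data, labels and signs are known, and all other computation is free.

The lower bounds therefore hold at every precision. When running gradient descent we treat a weight as one word and ignore rounding, as in [SYZ21].

**Definition 3.2 (Tasks).** Each task must be solved with probability at least $0.9$ over the initialization and the measurements.

- **Fire:** list the pairs $(r,s)$ such that $r$ fires on $x_s$ at initialization.
- **Forward:** output every initial prediction $f(W,x_s,a)$ to within $(md)^{-5}$.
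- **Fit:** output a set $M$ of at most $m/2$ neurons, and new weights for them, such that every prediction of the modified network is within $1/(3\sqrt m)$ of its label.

Fire is the task given to Grover search in [SYZ21]. Fit needs some limit on $|M|$, since otherwise the initialization could be discarded. Gradient descent changes only $o(m)$ neurons.

### 3.2 Tools

**Fact 3.3 (Dual adversary bound [Rei11, LMR+11]).** Let $\Sigma$ be finite, and let $\mathcal D_0,\mathcal D_1\subseteq\Sigma^d$ be disjoint. Suppose that vectors in a complex Hilbert space satisfy
$$\sum_{j:\,w_j\ne w'_j}\langle u_{w,j},v_{w',j}\rangle=1\qquad\text{for all }w\in\mathcal D_0,\ w'\in\mathcal D_1.$$
Then $\mathcal D_0$ and $\mathcal D_1$ can be distinguished with error $1/3$ using
$$O\Big(\big(\max_w\textstyle\sum_j\|u_{w,j}\|^2\cdot\max_{w'}\sum_j\|v_{w',j}\|^2\big)^{1/2}\Big)$$
queries. The implied constant is absolute.

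**Fact 3.4 (Markov brothers' inequalities; see [Riv90]).** Let $h$ be a real polynomial of degree at most $D$.

1. If $|h|\le1$ on $[0,1]$, then $|h'(0)|\le2D^2$.
2. If $|h|\le1$ on $[-1,1]$, then its $j$-th coefficient is at most $D^j/j!$ in absolute value.

## 4 Training with a Quantum Half-Space Test

Section 4.1 tests one neuron, and Section 4.2 searches over all of them.

### 4.1 Testing One Neuron

**Lemma 4.1 (Half-space test).** Let $\Sigma\subset[-K,K]$ be finite, let $\tau\in\mathbb R$, and let $\varepsilon>0$. For $w\in\Sigma^d$, the cases $\max_s\langle w,x_s\rangle\le\tau-\varepsilon$ and $\max_s\langle w,x_s\rangle\ge\tau$ can be distinguished with error $1/3$ using $O(Kn^{1/4}\sqrt d/\varepsilon)$ queries.

*Proof.* Let $V$ have density proportional to $(\sin(v/4)/v)^4$. It is symmetric, it has finite variance, and its characteristic function vanishes outside $(-1,1)$. Let $U$ be independent of $V$ and uniform on $[0,1]$. For $t\ge1$,
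$$1=\mathbb E[1-e^{\mathrm iVt}]=-\mathrm it\,\mathbb E[Ve^{\mathrm iUVt}].\tag{1}$$

Put $c=1/(2\sqrt n)$. For $s\in[n]$, take copies $U_s,V_s$ of $U,V$ and bits $\chi_s$ of mean $c$, all independent of each other and of $U$. Define
$$z=\frac1\varepsilon\sum_{s=1}^n\chi_sU_sV_s\,x_s .$$
The summands are independent and centered, so $\mathbb E\|z\|^2=O(\sqrt n/\varepsilon^2)$ for every data set.

Let $w$ be an input of the first kind and $w'$ one of the second. Choose $s=s(w')$ with $\langle w',x_s\rangle\ge\tau$. Put
$$\Delta=w'-w,\qquad t=\langle\Delta,x_s\rangle/\varepsilon\ge1,\qquad G=\mathbb E[e^{\mathrm i\langle z,\Delta\rangle}\mid\chi_s=0].$$
Integrating over $U$ gives the first identity below. Multiplying (1) by $G$ gives the second.
$$1-G=-\mathrm i\,\mathbb E\Big[\frac{1-\chi_s}{1-c}\,\langle z,\Delta\rangle\, e^{\mathrm iU\langle z,\Delta\rangle}\Big],\qquad G=-\mathrm i\,\mathbb E\Big[\frac{\chi_sV_s}{c\,\varepsilon}\,\langle x_s,\Delta\rangle\, e^{\mathrm i\langle z,\Delta\rangle}\Big].\tag{2}$$

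In the direct sum of two copies of $L^2$ of this probability space, define
$$\phi_w=\big(e^{\mathrm iU\langle z,w\rangle},\ e^{\mathrm i\langle z,w\rangle}\big),\qquad \psi_{w',j}=-\mathrm i\Big(\frac{1-\chi_s}{1-c}\,z_j\,e^{\mathrm iU\langle z,w'\rangle},\ \frac{\chi_sV_s}{c\,\varepsilon}\,x_{s,j}\,e^{\mathrm i\langle z,w'\rangle}\Big).$$
The vector $\phi_w$ does not depend on $s$. Adding the identities in (2) gives $\sum_j\Delta_j\langle\phi_w,\psi_{w',j}\rangle=1$. Moreover $\|\phi_w\|^2=2$, and
$$\sum_j\|\psi_{w',j}\|^2\le4\,\mathbb E\|z\|^2+\frac{\mathbb EV^2}{c\,\varepsilon^2}=O(\sqrt n/\varepsilon^2).$$

Set $u_{w,j}=(K,-w_j)\otimes\phi_w$ and $v_{w',j}=(w'_j/K,1)\otimes\psi_{w',j}$. The first factors have inner product $\Delta_j$, which vanishes when $w_j=w'_j$. Fact 3.3 therefore applies, with $\sum_j\|u_{w,j}\|^2\le4K^2d$ and $\sum_j\|v_{w',j}\|^2=O(\sqrt n/\varepsilon^2)$. ∎

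### 4.2 Finding the Live Neurons

Call neuron $r$ *near* if $\max_s\langle w_r,x_s\rangle>b-3/b$. Each neuron is near with probability $O(np)$. By a Chernoff bound, with probability $1-o(1)$ at most $N_0=C_1nmp=o(m)$ neurons are near, for a suitable constant $C_1$.

**Algorithm 1 (Training without preprocessing).**

1. Let $\hat w_r$ be $w_r$ with its entries clipped to $[-K,K]$ and rounded toward zero to multiples of $1/(b\sqrt d)$.
2. Let $\mathrm{Test}(r)$ apply Lemma 4.1 to $\hat w_r$ with $\tau=b-1/b$ and $\varepsilon=1/b$, with the error reduced to $m^{-3}$.
3. Let $J$ be the largest odd integer not exceeding $\sqrt{m/(N_0+1)}$, and set $\mathcal L=\emptyset$.
4. Repeat $O(N_0\log m)$ times:
   - Run Test on a uniform superposition over $r$.
   - Apply $(J-1)/2$ rounds of amplitude amplification [BHMT02].
   - Measure, and add $r$ to $\mathcal L$ if Test accepted.
5. Read the neurons in $\mathcal L$ and run gradient descent on them.

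**Lemma 4.2 (Search cost).** Steps 1–4 make $\widetilde O(\sqrt{mk}\,n^{3/4}\sqrt d)$ queries. With probability $1-o(1)$, the set $\mathcal L$ contains every live neuron and $|\mathcal L|\le N_0$.

*Proof.* With probability $1-o(1)$, no entry is clipped and at most $N_0$ neurons are near. In that case $\|w_r-\hat w_r\|\le1/b$. So the acceptance probability $\pi_r$ of $\mathrm{Test}(r)$ is at least $1-m^{-3}$ if $r$ is live, and at most $m^{-3}$ if $r$ is not near.

Write $\sin^2\varphi=\sum_r\pi_r/m\le(N_0+1)/m$, so that $J\varphi\le\pi/2$. One repetition adds $r$ with probability
$$\frac{\pi_r}m\cdot\frac{\sin^2J\varphi}{\sin^2\varphi}=\Theta(\pi_r/N_0).$$
By a union bound, with probability $1-o(1)$ all live neurons are added and only near neurons are added. Test is called $\widetilde O(\sqrt{mN_0})=\widetilde O(\sqrt{mnk})$ times, and each call makes $\widetilde O(n^{1/4}\sqrt d)$ queries. ∎

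## 5 Optimality of the Algorithm

This section states the components of the lower bound. They are proved in the appendices.

**Definition 5.1 (Regular data).** The data are *regular* if $X$ has entries $\pm d^{-1/2}$ and satisfies the following.

- **(R1)** $|\langle x_s,x_{s'}\rangle|\le K/\sqrt d$ for $s\ne s'$.
- **(R2)** For $1\le j\le d$, every submatrix with at most $j$ rows and at most $j$ columns has operator norm at most $K\sqrt{j/d}$.

A $1-o(1)$ fraction of sign matrices are regular (Lemma A.1).

A function on $\mathbb R^d$ has *degree* at most $D$ if it is a finite sum of bounded measurable functions, each depending on at most $D$ coordinates. The acceptance probability of a $q$-query algorithm has degree at most $2q$ [BBC+01].

We compare an ordinary neuron with one pushed past the threshold along a random data point. Put $\beta=b+\sqrt b$ and
$$\mu=\mathcal N(0,I_d),\qquad \nu=\frac1n\sum_{s=1}^n\mathcal N(\beta x_s,I_d).$$

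**Proposition 5.2 (One neuron).** Fix $\gamma>0$ and let the data be regular. Suppose that $P:\mathbb R^d\to[0,1]$ has degree at most
$$D_*=\max\big\{\sqrt d/\log^{3/2}m,\ \ m^{-\gamma}n_*^{1/4}\sqrt d\,\big\}.$$
Then $|\mathbb E_\nu P-\mathbb E_\mu P|=o(1)$, uniformly in $P$ and the data.

The *query weight* of an algorithm on neuron $r$ is the sum, over its queries, of the squared norm of the part of the state that addresses $r$. The weights of all neurons sum to at most $q$.

**Lemma 5.3 (Rebalancing).** Fix an algorithm, a set $\mathcal G$ of outputs, and all inputs except one neuron $w$. Let $\rho(w)$ be the probability that the output lies in $\mathcal G$, and let $Q(w)$ be the query weight on that neuron. For every $\lambda>0$ and integer $T\ge1$, there is a function $Z:\mathbb R^d\to[-4,8]$ of degree at most $4T$ such that, for all $w$,
$$\rho(w)-O\big(\sqrt{\lambda Q(w)}+\epsilon(w)\big)\ \le\ Z(w)\ \le\ 2\rho(w)+O(\epsilon(w)).$$
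Here $\epsilon(w)=\sqrt{1+Q(w)/\lambda}\,/\,T$, and the implied constants are absolute.

## 6 Main Results

At $\theta=1/5$ we have $\sqrt{mk}=m^{9/10}$ and $k=m^{4/5}$.

**Theorem 6.1 (Main result I: upper bound).** For every data set, the following hold with probability $1-o(1)$.

1. Algorithm 1 solves Fire and Forward, and carries out any number of gradient descent iterations with any step sizes, using $\widetilde O(\sqrt{mk}\,n^{3/4}\sqrt d+knd)$ queries in total.
2. If $x_s\ne\pm x_{s'}$ for all $s\ne s'$, then Fit can be solved with zero loss using $\widetilde O(\sqrt{mk}\,n^{3/4}\sqrt d)$ queries.

*Proof.* A neuron that is not live has zero gradient. By induction it never moves and never contributes to a prediction. Part 1 now follows from Lemma 4.2, since Step 5 reads $N_0d=O(knd)$ entries at most.

For Part 2, skip Step 5 and set the neurons in $\mathcal L$ to zero. All predictions are then zero. For each $s$, choose $v\perp x_s$ with $\langle v,x_{s'}\rangle\ne0$ for all $s'\ne s$, and overwrite four further neurons:

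- two neurons whose output sign is that of $y_s$ get the weights $\lambda v+(b\pm\sqrt m\,|y_s|)x_s$;
- two neurons of the opposite sign get the weight $\lambda v+bx_s$.

Together they output $y_s$ on $x_s$. For large $\lambda$, on each other data point all four lie on the same linear piece of the activation, so they cancel. We have changed at most $N_0+4n=o(m)$ neurons, and with probability $1-o(1)$ enough neurons of each sign are available. ∎

**Theorem 6.2 (Main result II: lower bound).** For regular data and arbitrary labels, the following hold.

1. Every quantum algorithm for Fire, Forward or Fit makes at least $m^{-o(1)}\sqrt{mk}\,\sqrt{nd}\,\min\{n,d\}^{1/4}$ queries.
2. Every quantum algorithm for Forward makes $\Omega(knd/\sqrt{\log m})$ queries.
3. Every classical randomized algorithm for one of the three tasks makes $\Omega(md/\log m)$ queries.

The proof is in Appendix D. For $n\le d$, the two theorems give the quantum query complexities up to $m^{o(1)}$:
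$$\text{Fit: }\ \sqrt{mk}\,n^{3/4}\sqrt d,\qquad\qquad\text{Forward, or all of gradient descent: }\ \sqrt{mk}\,n^{3/4}\sqrt d+knd .$$

## 7 Discussion and Limitations

As a bound on accesses to the weights, the $m^{9/10}nd$ of [SYZ21] has the optimal power of $m$. That cost needs to be paid only once, and its factor $nd$ can be reduced to $n^{3/4}d^{1/2}$ but no further. Once $d\sqrt n\ge m^{1/5}$, finding the live neurons costs no more than reading them, up to logarithmic factors.

The results have three limitations.

- The upper bound counts queries. Fact 3.3 does not give a circuit with a comparable number of gates. The lower bound also applies to running time.
- For $n>d$ the bounds do not match. Since a neuron can also be tested by reading it, the gap is a factor $(\min\{n,d^2\}/d)^{1/4}$.
- The lower bounds concern high accuracy, in line with the goal of zero loss in [SYZ21]. We do not determine the complexity for coarser tolerances.

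---

**Roadmap.** Appendix A shows that random data are regular. Appendix B proves Proposition 5.2, and Appendix C proves Lemma 5.3. Appendix D derives Theorem 6.2.

## A Random Data Are Regular

**Lemma A.1.** A uniformly random $X\in\{\pm d^{-1/2}\}^{n\times d}$ is regular with probability $1-o(1)$.

*Proof.* By Hoeffding's inequality, (R1) fails with probability at most $2n^2e^{-K^2/2}$.

For (R2), fix $j$. It suffices to treat the at most $(nd)^j$ submatrices $Y$ of size $\min\{j,n\}\times j$. We have $\|Y\|\le2\max u^\top Yv$, where $u$ and $v$ range over $1/4$-nets of the unit spheres, each of size at most $9^j$. For fixed $u$ and $v$, Hoeffding's inequality gives $\Pr[u^\top Yv>\frac K2\sqrt{j/d}]\le e^{-K^2j/8}$. So (R2) fails with probability at most $\sum_{j\ge1}(81nd\,e^{-K^2/8})^j=o(1)$. ∎

## B Lower Bound for One Neuron

Let $P:\mathbb R^d\to[0,1]$ have degree at most $D$, where $D\ge1$. Define the entire function
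$$\widehat P(z)=(2\pi)^{-d/2}\int P(w)\exp\Big(-\frac12\sum_l(w_l-z_l)^2\Big)\,dw,\qquad z\in\mathbb C^d.$$
For real $z$ it equals $\mathbb E\,P(g+z)$, where $g\sim\mu$.

### B.1 Bounding the growth under complex shifts

**Lemma B.1.** Let $u,v\in\mathbb R^d$ and $J\subseteq[d]$. Suppose that $|v_l|\le\varepsilon$ for all $l\notin J$, where $0<\varepsilon\le1$. Then
$$|\widehat P(u+\mathrm iv)|\le\exp\big(1+\|v_J\|^2/2+8DK\varepsilon\big).$$

*Proof.* Translating $P$ preserves its range and degree, so assume $u=0$. Then
$$\widehat P(\mathrm iv)=\mathbb E\Big[P(g)\prod_le^{\mathrm iv_lg_l+v_l^2/2}\Big].$$
The product of the factors with $l\in J$ has modulus $e^{\|v_J\|^2/2}$.

For $l\notin J$, put $F_l=e^{\mathrm iv_lg_l+v_l^2/2}-1$. This has mean zero and modulus at most $3$. When $|g_l|\le K$, its modulus is at most $v_l^2+|v_lg_l|\le2K\varepsilon$. Write $F_l=\eta_l+\kappa_l$, where $\eta_l$ is $F_l\mathbf 1_{|g_l|\le K}$ minus its mean. Then
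$$\mathbb E\eta_l=0,\qquad|\eta_l|\le4K\varepsilon,\qquad\mathbb E|\kappa_l|\le6\Pr[|g_l|>K]\le1/d.$$

Expand $\prod_{l\notin J}((1+\eta_l)+\kappa_l)$. In each term, let $I$ be the set of indices that contribute $1+\eta_l$, and integrate over $g_I$ first. Since $(1+1/d)^d\le e$, it suffices to prove that, for all values of the other coordinates,
$$\Big|\mathbb E_{g_I}\Big[P(g)\prod_{l\in I}(1+\eta_l)\Big]\Big|\le e^{8DK\varepsilon}.\tag{3}$$

The expectation in (3) is $Y(1,\mathrm i)$, where
$$Y(t,t')=\mathbb E_{g_I}\Big[P(g)\prod_{l\in I}\big(1+t\operatorname{Re}\eta_l+t'\operatorname{Im}\eta_l\big)\Big].$$
This is a real polynomial of total degree at most $D$, because each summand of $P$ depends on at most $D$ coordinates and the remaining factors have mean one. On the real disc of radius $1/(4K\varepsilon)$ the product is a probability density, so $0\le Y\le1$ there.

Apply Fact 3.4(2) along each line through the origin. It shows that the homogeneous part $Y_j$ of degree $j$ is bounded by $(4DK\varepsilon)^j/j!$ on the unit circle. The coefficient of $e^{-\mathrm ij\varphi}$ in $Y_j(\cos\varphi,\sin\varphi)$ is $2^{-j}Y_j(1,\mathrm i)$. Hence $|Y_j(1,\mathrm i)|\le(8DK\varepsilon)^j/j!$, and summing over $j$ gives (3). ∎

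### B.2 Proof of Proposition 5.2

**Step 1: Small degree.** Apply Lemma B.1 with $J=\emptyset$ and $\varepsilon=1/(DK)$. It bounds $\zeta\mapsto\widehat P(\zeta x_s)$ by $e^9$ on the strip $|\operatorname{Im}\zeta|\le\sqrt d/(DK)$. Cauchy's estimate for the derivative gives
$$|\widehat P(\beta x_s)-\widehat P(0)|\le e^9\beta DK/\sqrt d.$$
This is $o(1)$ when $D\le\sqrt d/\log^{3/2}m$.

Put $R=m^{\gamma/3}$. It remains to treat $D\le n_*^{1/4}\sqrt d/R^3$. We may assume $n_*\ge R^4$, since otherwise the case just proved applies.

Let $N=\lfloor n_*/R^3\rfloor\ge R/2$, and fix $A\subseteq[n]$ with $|A|=N$. Let $X_A$ consist of the rows of $X$ in $A$. For $\zeta\in\mathbb C^A$ and $t\in\mathbb R$, define
$$F(\zeta)=\widehat P(X_A^\top\zeta),\qquad\mathrm{adv}(t)=\frac1N\sum_{s\in A}F(te_s)-F(0).$$
Averaging $\mathrm{adv}(\beta)$ over all choices of $A$ gives $\mathbb E_\nu P-\mathbb E_\mu P$. So it suffices to show that $\mathrm{adv}(\beta)=o(1)$ uniformly in $A$.

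**Step 2: A perturbation with vanishing moments.** Put $\ell=\lceil6/\gamma\rceil$, $\sigma=1/K$, and $t_i=i\sigma/\ell$ for $0\le i<\ell$. Lagrange interpolation gives coefficients $c_i$ with $\beta^j=\sum_ic_it_i^j$ for $0\le j<\ell$. In particular $\sum_ic_i=1$. The sum $\Gamma=\sum_i|c_i|$ satisfies $1\le\Gamma\le\ell(\beta\ell K)^\ell=m^{o(1)}$. Define
$$\alpha=e^{-K}/\Gamma=m^{-o(1)},\qquad\omega=\alpha\Big(\delta_\beta-\sum_ic_i\delta_{t_i}\Big),$$
where $\delta_t$ is the point mass at $t$. The $j$-th moment of $\omega$ is zero for $j<\ell$, and is at most $\beta^j$ in absolute value for every $j$.

Consider the polynomial
$$h(t)=\int F\,d(\delta_0+t\omega)^{\otimes A}=\sum_jh_jt^j,\qquad h_j=\sum_{S\subseteq A,\,|S|=j}\int F(\zeta_S,0)\,d\omega^{\otimes S}.$$
Its linear coefficient is
$$h_1=N\alpha\Big(\mathrm{adv}(\beta)-\sum_ic_i\,\mathrm{adv}(t_i)\Big).\tag{4}$$

**Step 3: $h$ is bounded on $[0,1]$.** By (R2) with $j=d$, we have $\sigma\|X_A\|\le1$. So $g$ has the law of $X_A^\top\xi+g'$, where $\xi\sim\mathcal N(0,\sigma^2I_A)$ and $g'\sim\mathcal N(0,I-\sigma^2X_A^\top X_A)$ are independent. Averaging over $g'$ gives a function $P':\mathbb R^A\to[0,1]$ such that
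$$F(\zeta)=\mathbb E\,P'(\xi+\zeta)\qquad\text{for real }\zeta.\tag{5}$$

Thus $h(t)$ is the integral of $P'$ against the $N$-fold product of the signed measure
$$\mathcal N(0,\sigma^2)+t\alpha\,\mathcal N(\beta,\sigma^2)-t\alpha\sum_ic_i\,\mathcal N(t_i,\sigma^2),$$
which has total mass one.

Let $t\in[0,1]$. On $(-\infty,K\sigma]$, the density of each $\mathcal N(t_i,\sigma^2)$ is at most $e^K$ times that of $\mathcal N(0,\sigma^2)$. Since $\alpha\Gamma e^K=1$, the measure is nonnegative there. Its negative part therefore has mass at most $\Pr[\mathcal N(0,1)>K-1]\le1/N$. Hence
$$|h(t)|\le(1+2/N)^N\le e^2.\tag{6}$$

Identity (5) also controls the small shifts. The uniform mixture of the laws $\mathcal N(t_ie_s,\sigma^2I_A)$ over $s\in A$ has $\chi^2$-divergence $(e^{t_i^2/\sigma^2}-1)/N\le2/N$ from $\mathcal N(0,\sigma^2I_A)$. So
$$|\mathrm{adv}(t_i)|\le\sqrt{2/N}.\tag{7}$$

**Step 4: The high coefficients of $h$ are small.** Put $j_0=\lceil64K^4R^2D^2/d\rceil$. Let $S\subseteq A$ have size $j\ge j_0$. Let $\zeta$ be supported on $S$, with all $|\zeta_s|\le R$. Put $v=X_A^\top\operatorname{Im}\zeta$, and let $J$ index the $j$ entries of $v$ that are largest in absolute value.

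By (R2), $\|v_J\|\le K\sqrt{j/d}\cdot R\sqrt j$. Since $j\le d/R^3$ and $K^2\le R$, we get
$$\|v_J\|^2\le j,\qquad\max_{l\notin J}|v_l|\le\frac{\|v_J\|}{\sqrt j}\le\varepsilon:=KR\sqrt{j/d}\le1.$$
The condition $j\ge j_0$ gives $8DK\varepsilon\le j$. Lemma B.1 now yields $|F(\zeta)|\le e^{3j}$.

By Cauchy's estimate on this polydisc, each Taylor coefficient of $F(\zeta_S,0)$ of total degree $i$ is at most $e^{3j}R^{-i}$ in absolute value. Integration against $\omega^{\otimes S}$ kills every monomial in which some variable has exponent below $\ell$. Since $R^\ell\ge m^2$ and $N\le m$,
$$\Big|\int F(\zeta_S,0)\,d\omega^{\otimes S}\Big|\le e^{3j}\Big(\sum_{i\ge\ell}(\beta/R)^i\Big)^j\le(2N)^{-j}.$$
There are at most $N^j$ sets $S$, so $|h_j|\le2^{-j}$ for all $j\ge j_0$.

**Step 5: Conclusion.** By (6) and Step 4, the truncation of $h$ at degree $j_0$ is bounded by $e^2+1<9$ on $[0,1]$. Fact 3.4(1) gives $|h_1|\le18j_0^2$. Also $j_0\le1+64K^4\sqrt{n_*}/R^4$, so $j_0^2/N=O(1/R)$. By (4) and (7),
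$$|\mathrm{adv}(\beta)|\le\frac{18j_0^2}{N\alpha}+\Gamma\sqrt{2/N}\le m^{o(1)}R^{-1/2}=o(1).\qquad∎$$

## C Proof of the Rebalancing Lemma

We may assume that the algorithm is unitary until its final measurement. Absorb the action of the oracle on the other neurons into the fixed unitaries. Let $\psi_w$ be the final state.

Let $u_w$ be the direct sum, over all queries, of the part of the state that addresses the neuron just before the query. Then $\|u_w\|^2=Q(w)$. On this space the oracle acts as a Hermitian involution $O_w$, and each of its matrix entries depends on at most one coordinate of $w$.

Put $u_w^\pm=(I\pm O_w)u_w/2$. Summing the changes in the inner product over all queries gives
$$1-\langle\psi_w,\psi_{w'}\rangle=\langle u_w,u_{w'}\rangle-\langle O_wu_w,O_{w'}u_{w'}\rangle=2\langle u_w^+,u_{w'}^-\rangle+2\langle u_w^-,u_{w'}^+\rangle.\tag{8}$$

**Two projectors.** Define the following vectors, each with four blocks:
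$$t=(1,0,0,0),\qquad t_w^\pm=(1,\pm\psi_w,0,0),$$
$$v_w^+=t_w^++\sqrt{2\lambda}\,(0,0,u_w^+,u_w^-),\qquad v_w^-=t_w^--\sqrt{2/\lambda}\,(0,0,u_w^-,u_w^+).$$
By (8), $v_w^+\perp v_{w'}^-$ for all $w$ and $w'$. Let $\Lambda$ be the projector onto the span of all the $v_w^+$, which does not depend on $w$. Let
$$\Pi_w=1\oplus I\oplus\tfrac12(I+O_w)\oplus\tfrac12(I-O_w).$$
Both projectors fix $v_w^+$, while $\Lambda v_w^-=0$ and $\Pi_wv_w^-=t_w^-$.

**A polynomial filter.** Let $\Phi$ be the polynomial of degree $T-1$ defined by
$$\Phi(\cos^2\varphi)=\Big(\frac{\sin T\varphi}{T\sin\varphi}\Big)^2.$$
It satisfies $\Phi(1)=1$. On $[0,1]$ it satisfies $0\le\Phi\le1$ and $(1-x)\Phi(x)^2\le T^{-2}$.

Put $F=\Phi(\Pi_w\Lambda\Pi_w)$. Then $0\preceq F\preceq I$, and the entries of $F$ have degree at most $2T$. Since $Fv_w^+=v_w^+$,
$$E:=\langle t_w^+,(I-F)t_w^+\rangle\le\|v_w^+-t_w^+\|^2=2\lambda Q(w).\tag{9}$$
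Next, $t_w^-=\Pi_w(I-\Lambda)v_w^-$, and
$$\|F\Pi_w(I-\Lambda)\|^2\le\|F(I-\Pi_w\Lambda\Pi_w)F\|\le T^{-2}.$$
It follows that
$$E':=\|Ft_w^-\|\le\|v_w^-\|/T=\sqrt2\,\epsilon(w).\tag{10}$$
We also always have $E\le2$ and $E'\le\sqrt2$.

**The test function.** Let $B$ project the second block onto the outputs in $\mathcal G$ and annihilate the other blocks, so that $\|Bt_w^+\|^2=\rho(w)$. Define
$$Z(w)=\|2BFt\|^2+8\langle t,Ft\rangle-4.$$
This function has degree at most $4T$ and takes values in $[-4,8]$.

Using $2t=t_w^++t_w^-$ and $\|(I-F)t_w^+\|^2\le E$, we obtain
$$\Big|\,\|2BFt\|-\sqrt{\rho(w)}\,\Big|\le\sqrt E+E',\qquad8\langle t,Ft\rangle-4=-2E+O(E').$$
Hence $Z\ge\rho-O(\sqrt E+E')$. In the other direction, $E$ cancels:
$$Z\le(\sqrt\rho+\sqrt E)^2-2E+O(E')\le2\rho+O(E').$$
Together with (9) and (10), this proves Lemma 5.3. ∎

## D Proof of Theorem 6.2

### D.1 Planting a neuron

Put $H=n^{-1}\exp(\beta^2/2+\beta\sqrt b)+b$. Since $n\le m^\theta$, we have $H=m^{\theta+o(1)}/n=o(m)$.

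**Claim D.1.** With probability $1-o(1)$, a sample $w\sim\nu$ satisfies $\max_s\langle w,x_s\rangle\ge b+1$ and $\frac{d\nu}{d\mu}(w)\le H$.

*Proof.* Write $w=\beta x_s+g$. With probability $1-o(1)$ we have $|\langle g,x_s\rangle|\le\sqrt b-1$, which gives the first property. The density is
$$\frac{d\nu}{d\mu}(w)=\frac1n\sum_{s'}\exp\big(\beta\langle w,x_{s'}\rangle-\beta^2/2\big).$$
On the same event, the term $s'=s$ is at most $H-b$. By (R1), the other terms have total expectation at most $e^{\beta^2K/\sqrt d}\le2$. So their sum exceeds $b$ with probability $o(1)$. ∎

Let $\nu'$ be $\nu$ conditioned on this event. Then $\nu'$ is within total variation distance $o(1)$ of $\nu$, and $d\nu'/d\mu\le2H$.

Fix a $q$-query algorithm for one of the three tasks, with $q\ge1$. Choose $r\in[m]$ uniformly, and draw the signs and all other neurons as usual. In the *null* experiment $w_r\sim\mu$, and in the *planted* experiment $w_r\sim\nu'$.

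Let $\mathcal G$ be the set of outputs that are correct for the network in which $w_r$ is replaced by zero. For Fit, we require in addition that $r\notin M$. This set does not depend on $w_r$.

**Claim D.2.** The output lies in $\mathcal G$ with probability at least $0.45-o(1)$ in the null experiment, and at most $0.1+o(1)$ in the planted experiment.

*Proof.* In the null experiment, $r$ is independent of the network and the output. With probability at least $0.45$, the output is correct and, for Fit, $r\notin M$. Such an output lies in $\mathcal G$ unless $r$ is live, which has probability at most $np=o(1)$.

In the planted experiment, the law of $W$ has density $\frac1m\sum_r\frac{d\nu'}{d\mu}(w_r)$ with respect to the usual initialization. Its $\chi^2$-divergence is at most $2H/m=o(1)$. So the output is correct with probability at least $0.9-o(1)$. Neuron $r$ fires and contributes at least $1/\sqrt m$ in absolute value to some prediction. Therefore no correct output lies in $\mathcal G$. ∎

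### D.2 The search term (Part 1)

In the null experiment, the expected query weight on $r$ is at most $Q_0=q/m$. Since $d\nu'/d\mu\le2H$, in the planted experiment it is at most $Q_1=2Hq/m$.

Let $\kappa\in(0,1)$ be a small constant. For each value of $r$, the signs and the other neurons, apply Lemma 5.3 with
$$\lambda=\kappa/Q_0,\qquad T=\big\lceil(1+\sqrt{Q_0Q_1})/\kappa\big\rceil.$$
Then $\mathbb E[\lambda Q]\le\kappa$ in the null experiment, and $\mathbb E[\epsilon^2]\le2\kappa$ in both. By Claim D.2,
$$\mathbb E_{\rm null}Z-\mathbb E_{\rm planted}Z\ge0.45-0.2-o(1)-O(\sqrt\kappa)\ge0.1.$$

Everything except $w_r$ has the same law in the two experiments, so we can fix it while keeping this gap. Then $P=(Z+4)/12$ takes values in $[0,1]$, has degree at most $4T$, and satisfies $\mathbb E_\mu P-\mathbb E_\nu P\ge1/120-o(1)$.

Proposition 5.2 forces $4T>D_*$. We have $T=O(1+q\sqrt H/m)$, and $D_*\to\infty$ because $d\ge\log^4m$. Hence
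$$q=\Omega\big(mD_*/\sqrt H\big)\ge m^{1-\theta/2-\gamma-o(1)}\sqrt{nd}\;n_*^{1/4}.$$
Since $\sqrt{mk}=m^{1-\theta/2}$ and $\gamma>0$ is arbitrary, Part 1 follows.

### D.3 The reading term (Part 2)

Put $\tau=1/(m^3d)$. Write $w_{r,j}=\bar w_{r,j}+\tau\xi_{r,j}$, where $\xi_{r,j}=\lfloor w_{r,j}/\tau\rfloor\bmod2$. Replacing all the $\xi_{r,j}$ by independent uniform bits changes the law of $W$ by $O(md\tau)=o(1)$ in total variation. We make this replacement. With probability $1-o(1)$, the matrix $\bar W$ has the following two properties.

*The firing pattern does not depend on $\xi$.* Changing $\xi$ moves an inner product by at most $\tau\sqrt d$. The probability that some inner product is that close to $b$ is $O(mn\tau\sqrt d)+o(1)=o(1)$.

*The set $\mathcal O$ of neurons that fire on an odd number of points has size at least $mnp/2$.* By (R1), two inner products of one Gaussian neuron have correlation $\varrho=o(b^{-2})$. Their joint density is at most a constant times that of two independent $\mathcal N(0,1+|\varrho|)$ variables. So both reach $b$ with probability $O(p^2)$. A neuron thus fires on exactly one point with probability at least $np-O(n^2p^2)=(1-o(1))np$, and a Chernoff bound gives the property.

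Fix such a $\bar W$, together with signs $a$, for which the algorithm succeeds with probability greater than $1/2$ over $\xi$. The sum of the $n$ predictions is a known constant plus $\tau I(\xi)/\sqrt{md}$, where $I(\xi)$ is an integer and
$$I(\xi)\equiv\sum_{r\in\mathcal O}\sum_{j=1}^d\xi_{r,j}\pmod2.$$
Since $n(md)^{-5}<\tau/(2\sqrt{md})$, a correct output determines this parity.

The probability of reporting odd parity is a polynomial of degree at most $2q$ in $\xi$. Such a polynomial is uncorrelated with a parity of more than $2q$ bits [BBC+01]. Hence $2q\ge|\mathcal O|d$, and $q\ge mnpd/4=\Omega(knd/\sqrt{\log m})$.

### D.4 Classical algorithms (Part 3)

Claim D.2 remains true with $\nu$ in place of $\nu'$. Condition on $r$, the planted direction $s$, the signs, the other neurons and the algorithm's random seed.

The entries of $w_r$ are then independent in both experiments, and their means differ by $\beta/\sqrt d$. Each new entry of $w_r$ that the algorithm reads adds at most $\beta^2/(2d)$ to the Kullback–Leibler divergence of the null transcript from the planted one. In the null experiment, the algorithm reads at most $q/m$ such entries on average.

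The average divergence is therefore at most $q\beta^2/(2md)$. By Claim D.2 and Pinsker's inequality, it is $\Omega(1)$. Hence $q=\Omega(md/\log m)$. ∎
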